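# Burn-in of the pseudo-marginal random walk Metropolis: the optimal scaling is insensitive to the noise only at equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

At stationarity, the optimal scaling of the high-dimensional pseudo-marginal random walk Metropolis hardly depends on the noise in the estimate of the target. We ask whether this also holds during burn-in, and prove that it does not. Take a standard Gaussian target, a position of squared norm $sd$ and proposal variance $\ell^2/d$. For every noise distribution, the limiting acceptance rate lies between the value $A_{\rm eq}$ given by equilibrium noise and $A_{\rm eq}^{\gamma}$, where $\gamma=e^{\ell^2(1-s)/2}$. Every intermediate exponent is approached by log-concave noise. For Gaussian noise of variance $\sigma^2\to\infty$, the optimal scaling is asymptotic to $\sqrt{24/(1-s)}/\sigma$ when $s<1$, to $2\sqrt2$ when $s=1$, and to an explicit multiple of $\sqrt\sigma$ when $s>1$. At each $s\ne1$ every fixed scaling is exponentially inefficient, and we identify the exponent.

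**Classification**: 65C05, 65C40.

## 1 Introduction

The pseudo-marginal random walk Metropolis (Beaumont, 2003; Andrieu and Roberts, 2009) explores a density $\pi$ on $\mathbb R^d$ using only estimates $\pi(x)e^W$. From the state $(x,w)$ it draws a random walk proposal $x^*$ and a fresh additive noise $w^*\sim g$, where $\int e^wg(dw)=1$. It accepts the pair with probability $1\wedge\{\pi(x^*)e^{w^*}\}/\{\pi(x)e^w\}$. At stationarity the retained noise has law $\tilde g(dw)=e^wg(dw)$.

Sherlock et al. (2015) found the limit, as $d\to\infty$, of the expected squared jumping distance (ESJD) of the stationary chain. Sherlock (2016) proved that its maximiser lies in $[2.38,2\sqrt2]$ for every log-concave $g$, and that all scalings in this interval are at least $70\%$ efficient. A scaling tuned for one number of particles can therefore be reused with another.

Tuning, however, is usually done in a pilot run, which may start at an estimated mode or in the tails. Does the insensitivity hold there too? It might seem that it should, since the noise is refreshed much faster than the position changes. But the law to which the noise relaxes is no longer $\tilde g$. Near the mode, proposals tend to go downhill, so a lucky overestimate is harder to abandon than it is at equilibrium. In the tails it is easier. We show that this effect compounds across the range of the noise, so that the scaling changes the *power* with which noise penalises the algorithm.

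Without noise, the transient phase was analysed by Christensen et al. (2005), Jourdain et al. (2014, 2015) and Kuntz et al. (2019). Jourdain et al. (2014) found that tuning to a constant acceptance rate remains a good strategy. With noise, the tuning advice of Doucet et al. (2015), Schmon et al. (2021) and Sherlock (2024) concerns asymptotic variance, which is a stationary quantity. Andrieu and Vihola (2015) and Andrieu et al. (2022) bound convergence rates for a given proposal. We know of no earlier analysis of how scaling and noise interact during burn-in.

Our passage to the limit $d\to\infty$ is routine stochastic averaging (Kurtz, 1992). The contribution is the analysis of the averaged efficiency, which is determined by a non-reversible chain with no explicit invariant law. We control it through stochastic monotonicity (Daley, 1968).

Section 2 states the two theorems and proves the first, which covers all noise distributions. Section 3 proves the second, on Gaussian noise, and Section 4 discusses their scope.

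## 2 Set-up and main theoretical results

### 2.1 The efficiency function

Let $\pi=N(0,I_d)$ and $X^*=x+\ell\xi/\sqrt d$, with $\xi\sim N(0,I_d)$. As in Sherlock (2016), $g$ is a distribution on $\mathbb R$ that does not depend on the position. If $|x|^2=sd$, then $\log\{\pi(X^*)/\pi(x)\}$ has the law of $-\ell\sqrt s\,\xi_1-\ell^2|\xi|^2/(2d)$. This converges in $L^2$ to
$$Z\sim N(-\ell^2/2,\,v),\qquad v:=s\ell^2 .$$
The mode is $s=0$ and equilibrium is $s=1$. Put
$$c:=\ell^2(1-s)/2,\qquad \gamma:=e^c,\qquad M(\theta):=\mathbb E[e^{\theta Z}],$$
so that $M(1)=1/\gamma$, and define
$$a(b):=\mathbb E[1\wedge e^{b+Z}],\qquad \bar a(w):=\int a(w'-w)\,g(dw').$$

The *noise chain* proposes $w'\sim g$ from $w$ and accepts with probability $a(w'-w)$. It has a unique invariant law $\nu$ (Appendix A). With $W\sim\nu$, $W^*\sim g$ and $Z$ independent, set
$$A(s,\ell):=\nu(\bar a),\qquad J(s,\ell):=\ell^2A(s,\ell),\qquad V(s,\ell):=-2\,\mathbb E[Z(1\wedge e^{W^*-W+Z})].$$
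When $s=1$ we have $\nu=\tilde g$, and $J$ is the efficiency function of Sherlock (2016). The next result, proved in Appendix A, justifies using $J$ at other values of $s$.

**Proposition 1.** *Start the algorithm at $(x_0^{(d)},w_0)$, where $|x_0^{(d)}|^2/d\to s_0$. In probability, uniformly on bounded time intervals,*
$$\frac{|X_{\lfloor td\rfloor}|^2}{d}\to S_t,\qquad \frac1d\sum_{k\le td}|X_k-X_{k-1}|^2\to\int_0^tJ(S_u,\ell)\,du,$$
*where $S_0=s_0$ and $\dot S=V(S,\ell)$. Moreover $V$ has the sign of $1-s$, and for every $g$,*
$$\frac{4|1-s|}{8+s\ell^2}\,J\le|V|\le(1+2s)\,J. \tag{1}$$

So $J$ is the limiting ESJD. Up to factors that do not involve the noise, it is also the speed of burn-in.

### 2.2 Sensitivity

Let $A_{\rm eq}:=\tilde g(\bar a)$ be the acceptance rate that would hold if the noise stayed at equilibrium. For independent $W_1^*,W_2^*\sim g$, let
$$A_0:=A(s,0)=\mathbb E[e^{W_1^*}\wedge e^{W_2^*}].$$
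This is the acceptance rate due to noise alone. We shall see that $A_{\rm eq}/A_0$ is bounded above and below uniformly in $g$.

**Theorem 1.** *Let $s\ge0$ and $\ell>0$.*

1. *For every $g$, $A(s,\ell)$ lies between $A_{\rm eq}$ and $A_{\rm eq}^{\gamma}$.*
2. *For every $\alpha$ in the closed interval with end points $1$ and $\gamma$, there is a sequence of log-concave noise densities along which $A_0\to0$ and $\log A(s,\ell)/\log A_0\to\alpha$.*
3. *Let $s\le1$ and $\Lambda:=\log(e/A_0)$. For every $g$,*
$$J(s,\Lambda^{-1/2})\ge \frac{A_0}{e^2\Lambda}\qquad\text{and}\qquad \sup_\ell J(s,\ell)\le \frac{8A_0}{e}.$$

For $s<1$, the worst-case relative efficiency of a fixed scaling is therefore $A_0^{\gamma-1+o(1)}$ as $A_0\to0$. At the mode, $\gamma\approx17$ for $\ell=2.38$ and $\gamma\approx55$ for $\ell=2\sqrt2$. By Part 3, retuning according to $A_0$ reduces the loss to a logarithm.

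The effect is visible with moderate noise. Take $e^{W^*}=0.5$ with probability $0.95$ and $e^{W^*}=10.5$ otherwise. This belongs to the two-point family of Sherlock (2016) and has $\operatorname{Var}W^*=0.44$. Solving the two-state noise chain at $s=0$, $\ell=2.38$ gives $A=0.011$, against $A_{\rm eq}=0.053$.

For the second theorem, define
$$H(\theta):=\int a(b)e^{-\theta b}\,db=\frac{\exp\{\ell^2(s\theta^2-\theta)/2\}}{\theta(1-\theta)},\qquad 0<\theta<1 .$$
This function is strictly log-convex and diverges at both ends. Let $\theta_*$ be its minimiser. Let $\bar\theta$ be the point on the other side of $\theta_*$ at which $H(\bar\theta)=H(\theta)$, with $\bar\theta_*=\theta_*$. Set
$$I(s,\ell):=\int_0^1(\theta\wedge\bar\theta)\,d\theta .$$

**Theorem 2.** *Let $W^*\sim N(-\sigma^2/2,\sigma^2)$. Fix $s$, let $\hat\ell$ maximise $J(s,\cdot)$, and let $\sigma\to\infty$.*

1. *Locally uniformly in $\ell\ge0$, $-\sigma^{-2}\log A(s,\ell)\to I(s,\ell)$. We have $I(s,0)=I(1,\ell)=1/4$. As a function of $\ell$, $I$ increases strictly if $s<1$, and decreases strictly to $1/(4s^2)$ if $s>1$.*
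2. *The optimal scaling satisfies*
$$\hat\ell\sim\begin{cases}\sqrt{24/(1-s)}\;\sigma^{-1},&s<1,\\[3pt] 2\sqrt2,&s=1,\\[3pt] 2\left(\displaystyle\int_{1/(2s-1)}^1\frac{\operatorname{artanh}t}{t}\,dt\right)^{1/4}\sigma^{1/2},&s>1.\end{cases}$$
3. *For $s\neq1$ and each fixed $\ell>0$,*
$$-\frac1{\sigma^2}\log\frac{J(s,\ell)}{J(s,\hat\ell)}\to I(s,\ell)-\frac1{4(1\vee s)^2}>0 .$$

The case $s=1$ is due to Sherlock et al. (2015) and is included for comparison. Numerically, $I(0,2.38)\approx0.42$.

### Proof of Theorem 1

Write $a^*(b):=e^ba(-b)$ and $R:=a/a^*$. Let $F$ be the distribution function of $\tilde g$.

**Lemma 1.**

1. *The function $a$ is non-decreasing and log-concave, and $a(0)(1\wedge e^b)\le a(b)\le M(\theta)e^{\theta b}$ for $0\le\theta\le1$.*
2. *We have $a^*(b)=e^{-c}a(b+2c)$. The function $R$ is monotone, with $R(0)=1$ and $R(\pm\infty)=\gamma^{\pm1}$.*

*Proof.* Convolution preserves log-concavity. The bounds follow from $(1\wedge e^b)(1\wedge e^Z)\le1\wedge e^{b+Z}\le e^{\theta(b+Z)}$.

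Next, $a^*(b)=\mathbb E[e^Z(1\wedge e^{b-Z})]$. After tilting by $e^Z$, the variable $-Z$ has the original law of $Z+2c$, which gives the identity. Thus $R(b)=e^ca(b)/a(b+2c)$, which is monotone by log-concavity. Its limits follow from $a(\infty)=1$ and $R(-b)=1/R(b)$. ∎

Part 1, with $\theta=0$ and $\theta=1$, gives
$$a(0)A_0\le A_{\rm eq}\le(1\vee e^{-c})A_0. \tag{2}$$

Our main tool compares $\nu$ with a trial distribution $\rho$. The upward and downward flows of $\rho$ across a level $z$ are
$$U(z):=\iint_{w\le z<w'}\rho(dw)g(dw')\,a(w'-w),\qquad D(z):=\iint_{w\le z<w'}\rho(dw')g(dw)\,a(w-w').$$

**Lemma 2.**

1. *If $U\ge D$ everywhere then $A\le\rho(\bar a)$. If $U\le D$ everywhere then $A\ge\rho(\bar a)$.*
2. *If $d\rho/d\tilde g\ge1/\{a(0)F(z)\}$ on $(z,\infty)$ then $U(z)\le D(z)$.*

*Proof.* The accepted values of the noise chain have kernel $\Pi(w,dw')=a(w'-w)g(dw')/\bar a(w)$ and invariant law $\mu=\bar a\nu/A$. Log-concavity of $a$ gives $\Pi$ a monotone likelihood ratio, so $\Pi$ preserves stochastic order. The laws $\Pi(w,\cdot)$ are mutually equivalent, so by Doob's theorem $\mu_0\Pi^n\to\mu$ for every initial law $\mu_0$.

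Take $\mu_0=\bar a\rho/\rho(\bar a)$. Then
$$\mu_0\Pi(z,\infty)-\mu_0(z,\infty)=\{U(z)-D(z)\}/\rho(\bar a).$$
If $U\ge D$, the sequence $\mu_0\Pi^n$ therefore increases stochastically to $\mu$. Since $1/\bar a$ is non-decreasing,
$$1/\rho(\bar a)=\mu_0(1/\bar a)\le\mu(1/\bar a)=1/A.$$
The other case is symmetric.

For Part 2, note that $U(z)\le g(z,\infty)$. Lemma 1 gives $D(z)\ge a(0)F(z)\int_{(z,\infty)}(d\rho/d\tilde g)\,dg$. ∎

*Proof of Part 1 of Theorem 1.* Suppose that $\gamma\ge1$, so that $1\le R(b)\le\gamma$ for $b>0$. For $\rho=\tilde g$, the integrand of $U$ is $R(w'-w)$ times that of $D$. Hence $A\le A_{\rm eq}$.

Now let $\rho$ have distribution function $F^\gamma$, and put $r=d\rho/d\tilde g$. For $y<w'$ we have $r(w')\ge\gamma F(y)^{\gamma-1}$, whether or not $g$ has atoms. That is,
$$\gamma\,\rho(-\infty,y]\le r(w')\,\tilde g(-\infty,y].$$
For $w'>z$, the function $w\mapsto a^*(w'-w)1_{\{w\le z\}}$ is non-increasing. It is therefore a mixture of indicators of half-lines contained in $(-\infty,z]$, and so
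$$\int_{w\le z}a(w'-w)\rho(dw)\le\gamma\int_{w\le z}a^*(w'-w)\rho(dw)\le r(w')\int_{w\le z}a^*(w'-w)\tilde g(dw).$$
Integrating against $g(dw')$ over $w'>z$ gives $U(z)\le D(z)$. The sets $\{\bar a>t\}$ are left half-lines, so Lemma 2 and Jensen's inequality yield
$$A\ge\rho(\bar a)=\int_0^1\tilde g(\bar a>t)^\gamma\,dt\ge A_{\rm eq}^\gamma .$$
When $\gamma<1$, the same argument applies with the inequalities reversed.

*Proof of Part 2 of Theorem 1.* We use the following result, proved in Appendix B. Let $\psi(\theta):=\theta\wedge\bar\theta$ on $(0,1)$, and $\psi:=0$ elsewhere.

**Proposition 2.** *Let $G$ be a convex $C^1$ function on $\mathbb R$ whose derivative takes values below $0$ and above $1$. Let $g$ have density proportional to $e^{-nG(w/n)}$, translated so that $\int e^wg(dw)=1$. If $\ell_n\to\ell\ge0$ as $n\to\infty$, then*
$$-n^{-1}\log A(s,\ell_n)\to\int\psi(G'(y))\,dy .$$

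Fix $\theta\in(0,1)$. Let $G'$ rise from $-1$ to $\theta$ over a unit interval, stay at $\theta$ over a length $L$, and then rise to $2$ over a unit interval. Apply Proposition 2 at $\ell$, and also at $0$, where $\bar\theta=1-\theta$. Letting $n\to\infty$ and then $L\to\infty$ gives
$$\frac{\log A}{\log A_0}\to\frac{\theta\wedge\bar\theta}{\theta\wedge(1-\theta)} .$$
This ratio is continuous in $\theta$ and equals $1$ for small $\theta$. As $\theta\to1$, we have $H(\bar\theta)\sim1/\bar\theta$ and $H(\theta)\sim1/\{\gamma(1-\theta)\}$, so the ratio tends to $\gamma$. A diagonal argument completes the proof.

*Proof of Part 3 of Theorem 1.* Let $T(t)=\mathbb P(e^{W^*}>t)$. By the Cauchy–Schwarz inequality, for $k>0$,
$$\mathbb E[e^{W_1^*}\wedge ke^{W_2^*}]=\int_0^\infty T(t)T(t/k)\,dt\le\sqrt k\,A_0.$$
Taking $k=e^Z$ and using Part 1, we get for $s\le1$
$$J\le\ell^2A_{\rm eq}\le\ell^2M(1/2)A_0\le\ell^2e^{-\ell^2/8}A_0\le 8A_0/e. \tag{3}$$

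Now let $\ell^2=1/\Lambda\le1$. Jensen's inequality gives $a(0)\ge e^{-\mathbb E Z^-}\ge e^{-1}$, so $A_{\rm eq}\ge e^{-\Lambda}$ by (2). Also $\gamma\le e^{1/(2\Lambda)}\le1+1/\Lambda$. Part 1 gives $A\ge e^{-\Lambda-1}=A_0/e^2$. ∎

## 3 Gaussian noise: proof of Theorem 2

Below, $\kappa$ and $K$ denote positive constants that may change between occurrences. They do not depend on $\sigma$, $\ell$ or the level $z$.

### 3.1 The exponent and the stationary case

The limit in Part 1 is Proposition 2 with $G(y)=y^2/2$ and $n=\sigma^2$. By symmetry, $2I$ is the area of the set $\{(p,\theta)\in(0,1)^2:p<\bar\theta\}$. On this set the chord of $\log H$ between $p$ and $\theta$ has negative slope. That slope is
$$\frac{\ell^2}{2}\{s(p+\theta)-1\}+\frac{p+\theta-1}{L(p,\theta)},$$
where $L$ is the logarithmic mean of $p(1-p)$ and $\theta(1-\theta)$. As $\ell$ increases from $0$ to $\infty$, the set changes monotonically from $\{p+\theta<1\}$ to $\{s(p+\theta)<1\}$. The change is strict unless $s=1$. This proves Part 1.

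At $s=1$ we have $A=2\Phi(-\sqrt{\ell^2+2\sigma^2}/2)$, where $\Phi$ is the standard normal distribution function. Thus $J/A_0\to\ell^2e^{-\ell^2/8}$ locally uniformly. Together with (3), this gives $\hat\ell\to2\sqrt2$.

For the remaining cases, put $\theta(w):=1/2+w/\sigma^2$, so that $(\log g)'=-\theta(w)$. Let $g_\beta\propto e^{\beta w}g$, under which $\theta(W)\sim N(\beta,\sigma^{-2})$. Our trial densities have the form
$$\rho\propto e^{\phi}g_\beta,\qquad \beta:=1/(1\vee s).$$
For $w\le z<w'$, write
$$u=z-w,\quad u'=w'-z,\quad b=u+u',\quad \Delta\phi=\phi(w')-\phi(w).$$
The integrand of $U$ is $e^{\Xi(b)-\Delta\phi}$ times that of $D$, where $\Xi(b):=\log R(b)+(1-\beta)b$. Let $\mathbb E_U$ and $\mathbb E_D$ denote expectation under the normalised integrands. By Jensen's inequality,
$$\mathbb E_D[\Xi-\Delta\phi]\ge0\ \Rightarrow\ U(z)\ge D(z),\qquad \mathbb E_U[\Delta\phi-\Xi]\ge0\ \Rightarrow\ U(z)\le D(z). \tag{4}$$

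### 3.2 The case $s<1$

Here $\Xi=\log R$ is non-decreasing and at most $c$. For fixed $b>0$,
$$\Xi(b)\sim c\ \text{ as }\ell\to0,\qquad\text{and}\qquad\Xi(b)\ge\kappa\ell^2/(1+\ell^2)\ \text{ for all }\ell. \tag{5}$$
The first statement follows from $0\le c-\Xi(b)\le2c(\log a)'(b)$, since $(\log a)'(b)\to0$.

For the second, $\Xi(b)=b\wedge c$ when $s=0$. When $s>0$,
$$a(b)=\Phi\Big(\frac{b-\ell^2/2}{\sqrt v}\Big)+e^{b-c}\,\Phi\Big(\frac{\ell^2/2-v-b}{\sqrt v}\Big).$$
So $\Xi$ is analytic, monotone and non-constant, whence $\Xi(b)>0$, and $\Xi(b)$ is continuous in $\ell$. Mills' ratio gives $\liminf_{\ell\to\infty}\Xi(b)\ge b\min(1,1/s-1)$. This proves (5).

**Jump sizes.** Suppose that $0\le\phi'\le\epsilon/4$, and that $\phi'$ vanishes outside the window $[z_L,z_R]:=\{w:\epsilon\le\theta(w)\le1-\epsilon\}$. Under $\mathbb E_D$, the density of $(w,w')$ is proportional to $\tilde g(w)g(w')e^{\phi(w')}a^*(b)$. We record two consequences, valid for $\sigma^2\geq4$.

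(a) *For $b_1\le1$, $\mathbb P_D(b<b_1)\le eb_1$.* If $\theta(z)\le1/2$, the conditional log-density of $u'$ has slope at least $-1$ on $[0,2]$. The density is then at most $e$ on $[0,1]$. If $\theta(z)>1/2$, the same holds for $u$.

(b) *The length $O$ of $[w,w']\cap[z_L,z_R]$ is at most the sum of two variables, each stochastically smaller than $b_0$ plus an exponential of rate $\epsilon/2$, where $b_0=4(1+\ell^2)/\epsilon$.* Indeed, log-concavity and $a^*\le1$ give
$$(\log a^*)'(b)\le b^{-1}\log\{1/a(0)\}\le(1+\ell^2)/b.$$
So the log-density has slope at least $\epsilon/2$ in $w$ below $(z\wedge z_R)-b_0$. It has slope at most $-\epsilon/2$ in $w'$ above $(z\vee z_L)+b_0$.

We also need $\bar a_0(w):=\mathbb E[1\wedge e^{W^*-w}]$, which satisfies $a(0)\bar a_0\le\bar a\le\bar a_0$. Using $1\wedge e^b\le e^{b/2}$ and $A_0=2\Phi(-\sigma/\sqrt2)$, we find that the probability density $\tilde g\bar a_0/A_0$ obeys
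$$\tilde g\,\bar a_0/A_0\le K\sigma\, g_{1/2}. \tag{6}$$

**A bound for all $\ell$.** Let $\phi'=\kappa\ell^2/(1+\ell^2)^2$ where $0.6\le\theta(w)\le0.7$, and $\phi'=0$ elsewhere. By (a) and (5), $\mathbb E_D\Xi\ge\Xi(1/6)/2$. By (b), $\mathbb E_D\Delta\phi$ is smaller than this if $\kappa$ is small. So (4), Lemma 2 and (6) give
$$\frac{A}{A_0}\le2\exp\Big\{-\frac{\kappa\sigma^2\ell^2}{(1+\ell^2)^2}\Big\}+K\sigma e^{-\sigma^2/200}. \tag{7}$$

**The limit when $\sigma\ell\to\lambda$.** Put $t:=\lim c\sigma^2=(1-s)\lambda^2/2$. We claim that
$$A/A_0\to\exp\Big\{-t\int_{1/2}^1\theta(1-\theta)\,d\theta\Big\}=e^{-(1-s)\lambda^2/24}. \tag{8}$$
Take $\phi'=\eta(\theta(w))/\sigma^2$, with $\eta$ bounded and continuous. By (6),
$$\frac{\rho(\bar a)}{A_0}=\frac{\tilde g(e^\phi\bar a)}{A_0\,\tilde g(e^\phi)}\to\exp\Big(-\int_{1/2}^1\eta\Big).$$

To verify (4) at every level for large $\sigma$, it suffices to consider sequences of levels with $\theta(z)\to\theta\in[-\infty,\infty]$. If $0<\theta<1$, then under either measure $u$ and $u'$ converge in law to independent exponentials of rates $1-\theta$ and $\theta$. Their sum has mean $1/\{\theta(1-\theta)\}$.

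For the upper bound we may assume that $t>0$. Take $\eta=(t\theta(1-\theta)-\delta)_+$, and choose $\epsilon$ so that its support lies in $(\epsilon,1-\epsilon)$. By (a) and (5), $\sigma^2\mathbb E_D\Xi\to t$. By (b), $\sigma^2\Delta\phi$ is uniformly integrable. If $0<\theta<1$, its mean tends to $\eta(\theta)/\{\theta(1-\theta)\}<t$. Otherwise its mean tends to $0$, because $\Delta\phi\ne0$ then forces $O\ge\kappa\sigma^2$. Hence $U\ge D$.

For the lower bound take $\eta=t(\theta(1-\theta))_++\delta$. If $0<\theta<1$, Fatou's lemma gives $\liminf\sigma^2\mathbb E_U\Delta\phi>t$. Otherwise one of $u,u'$ has a conditional log-density whose slope is at least $-o(1)$ on bounded intervals. Then $b\to\infty$ in probability, and $\sigma^2\Delta\phi\ge\delta b$ gives the same conclusion. Since $\Xi\le c$, we have $U\le D$. Letting $\delta\to0$ proves (8).

**Conclusion.** By (8), $\sigma^2J(s,\lambda/\sigma)/A_0\to\lambda^2e^{-(1-s)\lambda^2/24}$ locally uniformly in $\lambda$. Use (7) for $\ell^2\le\sqrt\sigma$ and (3) for larger $\ell$. These show that $\sigma^2J/A_0\to0$ whenever $\sigma\ell\to\infty$. Hence $\sigma^2\hat\ell^2\to24/(1-s)$. Also $\log J(s,\hat\ell)\sim-\sigma^2/4$, which gives Part 3.

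### 3.3 The case $s>1$

Now $\beta=1/s$ and $Z\sim N(-\beta v/2,v)$. Completing the square gives
$$a(b)=\frac{e^{-(b-\beta v/2)^2/(2v)}}{\sqrt{2\pi v}}\;\omega\Big(\frac\beta2-\frac bv\Big),\qquad \omega(\vartheta):=\int(1\wedge e^t)\,e^{-\vartheta t-t^2/(2v)}dt .$$
Therefore $\Xi(b)=\log\omega(\beta/2-b/v)-\log\omega(\beta/2+b/v)$. The function $\omega$ is convex and symmetric about $1/2$, so $\Xi\ge0$ on $b>0$. By Lemma 1,
$$(1-\beta)(b-v/2)\le\Xi(b)\le b. \tag{9}$$

As $v\to\infty$, $\omega$ and its derivative converge locally uniformly on $(0,1)$ to $1/\{\vartheta(1-\vartheta)\}$ and its derivative. So, locally uniformly in $q\in[0,\beta/2)$,
$$\frac{\Xi(qv)}{q}\to\eta_*(q):=\frac2q\Big\{\operatorname{artanh}\frac{2q}{\beta}-\operatorname{artanh}\frac{2q}{2-\beta}\Big\}, \tag{10}$$
with $q=0$ defined by continuity. Set
$$C:=\int_0^{\beta/2}\eta_*(q)\,dq=2\int_{1/(2s-1)}^1\frac{\operatorname{artanh}t}{t}\,dt.$$
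We shall show that, when $v\asymp\sigma$,
$$\log A=-\frac{\beta^2\sigma^2}4-\frac{\beta^2v}8-\{C+o(1)\}\frac{\sigma^2}{v}. \tag{11}$$
We shall also show that the upper bound in (11) holds whenever $v\to\infty$ and $v=O(\sigma)$.

**Jump sizes.** Let $q:=\theta(z)-\beta/2\in[0,\beta/2-\epsilon]$. Under $\mathbb E_U$, the density of $(u,u')$ is proportional to
$$\exp\Big\{q(u-u')-\frac{b^2}{2v}-\frac{u^2+u'^2}{2\sigma^2}\Big\}\;e^{\phi(w)-\phi(z)}\,\omega(\beta/2-b/v).$$
Under $\mathbb E_D$ the last two factors are replaced by $e^{\phi(w')-\phi(z)}\omega(\beta/2+b/v)$. In both uses below, $\phi$ is non-decreasing and has slope $O(1/v)$ on the relevant side of $z$.

Each $\omega$ factor lies between $\kappa$ and $\sqrt{2\pi v}\exp\{(b-\beta v/2)_+^2/(2v)\}$. The unit square at $(qv,0)$ shows that the normalising constant is at least $e^{vq^2/2-o(v)}$. The density of $b$ is thus at most $b\exp\{vf(b/v)+Kb/v+o(v)\}$, where
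$$f(\tau)=-(\tau-q)^2/2+(\tau-\beta/2)_+^2/2.$$
This function has its unique maximum, $0$, at $q$, and has slope at most $-\epsilon$ beyond $\beta/2$. For each $\epsilon'>0$ it follows that, under either measure,
$$\mathbb E[(1+b);\,|b/v-q|>\epsilon']\le e^{-\kappa v}. \tag{12}$$

**Upper bound.** Let $\eta\ge0$ be continuous and compactly supported in $(\beta/2,\beta)$, with $\eta(\theta)<\eta_*(\theta-\beta/2)$ on that interval. Take $\phi'=\eta(\theta(w))/v$.

If $b\ge v$, then $\Xi\ge\Delta\phi$ by (9). If $b<v$, then $\Delta\phi=\{\eta(\theta(z))+o(1)\}b/v$, and this vanishes unless $\theta(z)$ is within $v/\sigma^2$ of the support of $\eta$. For such $z$, the variable $\Xi-\Delta\phi$ is bounded below. By (10) and (12) it concentrates at $q\{\eta_*(q)-\eta(\theta(z))\}\ge\kappa$. Hence $U\ge D$ everywhere.

Lemma 1 with $\theta=\beta/2$ now gives
$$A\le\rho(\bar a)\le e^{-\beta^2\sigma^2/4-\beta^2v/8}\;\frac{g_{\beta/2}(e^\phi)}{g_\beta(e^\phi)}. \tag{13}$$
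For large $\sigma$, the last ratio is at most $4\exp\{-(\sigma^2/v)\int\eta\}$. Letting $\int\eta\uparrow C$ proves the upper bound. Since $\Xi\ge0$, (13) also holds with $\phi=0$ for every $\ell$.

**Lower bound.** Fix $\delta\in(0,1)$. For $\theta\ge\beta/2$, put $\hat\theta=\theta\wedge(\beta-v^{-2/3})$ and
$$\eta(\theta)=\eta_*(\hat\theta-\beta/2)+\delta(\beta-\hat\theta)^{-1/2},\qquad p(\theta)=\max\{\beta-\theta+\eta(\theta)/v,\ \delta/v\}.$$
For large $v$ we have $\eta'\le v$, so $p$ is non-increasing. Let $\rho$ be the probability density, continuous on its support, which

- vanishes where $\theta(w)<\beta/2$;
- has log-slope $p(\theta(w))$ where $\beta/2\le\theta(w)\le3$;
- is proportional to $\tilde g$ where $\theta(w)\ge3$.

Below the support, $U=0$. We check that $U\le D$ in three further ranges, with $\epsilon$ chosen in the second.

*(i) $\beta/2\le\theta(z)\le\beta-\epsilon$.* Extend $\phi$ linearly to the left of the support. This increases $U(z)$ and leaves $D(z)$ unchanged. For small $\epsilon'$, (10) gives $\Delta\phi-\Xi\ge\delta b/(2v)$ on the event $\{|b/v-q|\le\epsilon'\}$. Elsewhere $\Delta\phi-\Xi\ge-b$, by (9). The argument for (a) in Section 3.2 shows that $\mathbb E_Ub\ge\kappa$. So (12) gives $\mathbb E_U[\Delta\phi-\Xi]>0$.

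*(ii) $\beta-\epsilon\le\theta:=\theta(z)\le2$.* Write $p=p(\theta)$. For small $\epsilon$ we have $\theta-p\ge\beta/2$. By log-concavity,
$$\frac{U(z)}{\rho(z)g(z)}\le\iint_{u,u'>0} a(u+u')e^{-pu-\theta u'}\,du\,du'\le\frac{H(p)}{\theta-p}\le \frac{KM(p)}{p}.$$
Let $\varphi_Z$ be the density of $Z$. In $D$, restrict to $u'\le1$ and $u\le2v$, and use $a(-u-1)\ge\varphi_Z(u+2)$ and $v=O(\sigma)$. This gives
$$\frac{D(z)}{\rho(z)g(z)}\ge\kappa\int_0^{2v}e^{\theta u}\varphi_Z(u+2)\,du\ge\kappa M(\theta).$$
These constants are uniform over small $\epsilon$. Moreover,
$$\log\{M(\theta)/M(p)\}=v(\theta-p)(\theta+p-\beta)/2\ge\beta\eta(\theta)/4,$$
so $D/U\ge\kappa p\,e^{\beta\eta(\theta)/4}$. If $\hat\theta=\theta$, then $p\ge\beta-\theta$ and $\eta\ge\delta(\beta-\theta)^{-1/2}$, so the ratio exceeds $1$ once $\epsilon$ is small. Otherwise $p\ge\delta/v$ and $\eta\ge\delta v^{1/3}$, so it exceeds $1$ for large $v$.

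*(iii) $\theta(z)\ge2$.* In this range $\rho/\tilde g$ is non-decreasing and at least $e^{\sigma^2/2-O(\sigma)}$. Also $a(0)F(z)\ge e^{-O(\sigma)}$. Part 2 of Lemma 2 applies.

Hence $A\ge\rho(\bar a)$. Restrict both noise values to the unit interval starting where $\theta(w)=\beta/2$. This yields
$$\log\rho(\bar a)\ge-\sigma^2\int_{\beta/2}^3p(\theta)\,d\theta-\frac{\beta^2\sigma^2}8-\frac{\beta^2v}{8}-O(\log\sigma).$$
Finally, $\int_{\beta/2}^3p\le\beta^2/8+\{C+O(\delta)+o(1)\}/v$. Letting $\delta\to0$ proves (11).

**Conclusion.** Let $\hat v=s\hat\ell^2$. By (11), $\log J(s,\hat\ell)\ge-\beta^2\sigma^2/4-O(\sigma)$. Then (13) with $\phi=0$ forces $\hat v=O(\sigma)$, and Part 1 forces $\hat v\to\infty$. The upper bound in (11) now forces $\hat v\asymp\sigma$.

Optimising (11) gives $\hat\ell^4=\beta^2\hat v^2\sim8C\sigma^2$, which is Part 2. Also $\log J(s,\hat\ell)\sim-\sigma^2/(4s^2)$, which gives Part 3. ∎

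## 4 Discussion

At equilibrium $\gamma=1$ for every scaling. The bounds in Theorem 1 then coincide, and the scaling can alter the penalty for noise only by a factor that is bounded uniformly in $g$. At any other radius it alters the exponent of that penalty. Increasing Gaussian noise calls for vanishing steps inside the typical set and for diverging steps outside it.

This has two practical consequences. A scaling tuned before the chain has reached the typical set need not transfer to another number of particles. And the mode can be a poor starting point for a noisy chain: it is better to start at the typical radius or, when the noise is large, to shrink the early steps.

The results have limits. We let $d\to\infty$ before increasing the noise, and we do not quantify how large $d$ must be. We assume position-independent noise, which is less plausible during burn-in than at equilibrium. Proposition 1 is proved only for Gaussian targets.

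For the product targets of Jourdain et al. (2015), the limiting log-ratio is also Gaussian. When its mean is negative it has the law of $Z$ for suitable $(s,\ell)$, so both theorems apply to the corresponding noise chain. We have not proved the averaging step in that setting.

## Appendix A: Proof of Proposition 1

**The noise chain.** Restrict $(s,\ell)$ to a compact set. The acceptance probability from $w$ is at least
$$(1\wedge e^{-w})\,\mathbb E[1\wedge e^{W^*+Z}]\ge\kappa(1\wedge e^{-w}).$$
So a stay at $w$ lasts at most $(1+e^w)/\kappa$ iterations on average. Every stay after the first begins with a draw from $g$. For $N>|w_0|$, the expected fraction of the first $n$ iterations with $|W_k|>N$ is therefore at most
$$\kappa^{-1}\int_{|w|>N}(1+e^w)\,g(dw). \tag{14}$$

This tends to $0$ as $N\to\infty$. The kernel $P_s$ of the noise chain is weakly continuous in $(s,\ell,w)$, so an invariant law exists. It is unique because the chain is $g$-irreducible, and it is equivalent to $g$. By (14) these laws are tight over compact parameter sets. Hence $\nu$, $A$ and $V$ are continuous in $(s,\ell)$.

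**Proof of (1).** At $s=0$ we have $V=J$, so let $s>0$. Let $Q$ be the law of $(W,W^*,Z)$ given acceptance, and put $B=W^*-W$. Then $V=-2A\,\mathbb E_QZ$.

Given $B=b$, the density of $Z$ is proportional to $\varphi_Z(z)(1\wedge e^{b+z})$, where $\varphi_Z$ is its unconditional density. Integration by parts gives $V/J=1-2sQ(Z<-B)$, which proves the upper bound.

Under any exponential tilt of this conditional law, a second integration by parts shows that the variance $\tau^2$ satisfies
$$1=\operatorname{Cov}(Z,\,Z/v-1_{\{Z<-b\}})\le\tau^2/v+\tau/2\le\tau^2/v+\tau^2/8+1/2.$$
Thus $\tau^2\ge4v/(8+v)$. Put $t=1-1/s$. Since $\varphi_Z(-z)=e^{z/s}\varphi_Z(z)$, we have $\mathbb E_Q[e^{-tZ}\mid B]=1/R(B)$. Taylor expansion of the conditional cumulant generating function gives
$$t\,\mathbb E_QZ\ge\mathbb E_Q\log R(B)+2t^2v/(8+v). \tag{15}$$

The first term on the right is non-negative, by the usual entropy production argument (Schnakenberg, 1976). To see this, let $r=d\nu/d\tilde g$ and $Y=R(B)r(W)/r(W^*)$. Interchanging $w$ and $w^*$ shows that $\mathbb E_Q[1/Y]=1$. So $\log Y$ has an integrable negative part and a non-negative mean.

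Since $\log R$ is bounded, $\log r(W)-\log r(W^*)$ also has an integrable negative part. Under $Q$, the variables $W$ and $W^*$ have the same law. Truncating $\log r$ and using monotone convergence shows that this difference has mean zero. Thus $\mathbb E_Q\log R(B)\ge0$.

Now (15) gives the lower bound in (1) and the sign of $V$. By continuity, $V(1,\ell)=0$.

**Averaging.** Since $V$ is continuous, is non-zero away from $1$ and points towards $1$, the differential equation has a unique solution.

Stop the algorithm when $S_k^{(d)}:=|X_k|^2/d$ exceeds $s_0+2$. Each accepted move changes $S^{(d)}$ by $-2/d$ times the log target ratio, whose conditional second moment is bounded. The rescaled paths are therefore tight, with continuous limits. The bound (14) also applies to this chain, so the occupation measures $d^{-1}\sum_k\delta_{(k/d,W_k)}$ are tight.

Let $(S,\Gamma)$ be a joint limit, and let $f$ be bounded and continuous. The conditional mean increment of $f(W_k)$ is $(P_{S_k^{(d)}}f-f)(W_k)+o(1)$, uniformly. Summing and dividing by $d$ removes both the martingale and the boundary terms, leaving
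$$\int_{[0,t]\times\mathbb R}(P_{S_u}f-f)(w)\,\Gamma(du,dw)=0 .$$
Uniqueness of the invariant law gives $\Gamma(du,dw)=du\,\nu_{S_u}(dw)$.

The conditional mean increments of $|X_k|^2$ and of the accumulated squared jumps converge uniformly to bounded continuous functions of $(s,w)$. Their $\nu_s$-averages are $V$ and $J$, and the martingale terms again vanish. This identifies both limits. The solution never exceeds $s_0\vee1$, so the stopping can be removed. ∎

## Appendix B: Proof of Proposition 2

Translating $g$ does not change $A$, so we omit the translation and take $\min G=0$. Extend $\theta\mapsto\bar\theta$ by $1$ for $\theta\le0$ and by $0$ for $\theta\ge1$. For the limiting value of $\ell$, define
$$H^+(p,\theta)=\iint_{u,u'>0}a(u+u')e^{-pu-\theta u'}du\,du',\qquad H^-(p,\theta)=\iint_{u,u'>0}a(-u-u')e^{pu'+\theta u}du\,du'.$$
The first is finite exactly when $p,\theta>0$, and the second exactly when $p,\theta<1$. On $(0,1)^2$, integrating at fixed $u+u'$ gives
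$$H^+-H^-=-\frac{H(p)-H(\theta)}{p-\theta},$$
read as $-H'(\theta)$ on the diagonal. By strict convexity of $H$, this has the sign of $\bar\theta-p$. Choose $y_*$ with $G'(y_*)=\theta_*$, and let $\delta>0$ be small.

**Lower bound on $A$.** Choose $y_2>y_1$ with $G'(y_1)>1$, and put $p(y)=\overline{G'(y)}+\delta$. Let $\rho$ vanish below $ny_*$ and have log-slope $p(w/n)$ on $[ny_*,ny_2]$. Continue it proportionally to $\tilde g$ beyond $ny_2$. Below the support, $U=0$.

Suppose that $z/n\to y\in[y_*,y_1]$. Log-concavity and dominated convergence for $U$, and Fatou's lemma for $D$, give
$$\limsup\frac{U(z)}{\rho(z)g(z)}\le H^+(p(y),G'(y))<H^-(p(y),G'(y))\le\liminf\frac{D(z)}{\rho(z)g(z)} .$$
By compactness, $U\le D$ on $[ny_*,ny_1]$ for large $n$.

Above $ny_1$, the ratio $\rho/\tilde g$ is non-decreasing. It is exponentially large if $\delta$ is small, and $F(ny_1)\to1$. So Part 2 of Lemma 2 applies there. Therefore $A\ge\rho(\bar a)\ge\kappa\rho(ny_*)g(ny_*)$, and
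$$\limsup\,(-n^{-1}\log A)\le G(y_*)+\int_{y_*}^{y_2}p(y)\,dy=\int\psi(G'(y))\,dy+O(\delta).$$

**Upper bound on $A$.** Choose $y_3$ with $\overline{G'(y_3)}=\delta$, and now put $p(y)=\overline{G'(y)}-\delta$. Let $\rho$ have log-slope $p(w/n)$ below $ny_3$, and vanish above it, where $D=0$.

Suppose that $z/n\to y\in[-\infty,y_3]$, and write $\theta=G'(y)\vee0$. At $y=-\infty$ this means $(p,\theta)=(1-\delta,0)$. The same two arguments, with the roles of $U$ and $D$ exchanged, give
$$\limsup\frac{D(z)}{\rho(z)g(z)}\le H^-(p(y),\theta)<H^+(p(y),\theta)\le\liminf\frac{U(z)}{\rho(z)g(z)} .$$
Thus $U\ge D$ everywhere for large $n$. By Lemmas 1 and 2, $A\le K\rho(e^{-\theta_*w})\,g(e^{\theta_*w})$. Laplace's method yields
$$\limsup n^{-1}\log A\le\sup_{y\le y_3}\Big\{-\int_y^{y_3}p-\theta_*y\Big\}+\theta_*y_*-G(y_*).$$
The supremum is attained in a compact set that does not depend on $\delta$. In the limit $\delta\to0$ it is attained at $y_*$, and the right-hand side tends to $-\int\psi(G'(y))\,dy$. ∎
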